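# Cache Size versus Depth in Global Neighbor Sampling: Linear, Square-Root and Depth-Free Bounds for Nonexpansive GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Global Neighbor Sampling (GNS) trains graph neural networks by aggregating over a random set of nodes cached on the GPU. Its convergence theorem covers two layers. We determine how the cache must grow with the depth $L$ for networks with nonexpansive mean-aggregation layers, when the cache is drawn without looking at the features and messages pass only through cached nodes.

Fix a small accuracy, and consider worst-case regular graphs with $n$ nodes and large even degree $d$. Up to a factor $O(\log n)$, there are three answers.

- A cache with equal inclusion probabilities, as in degree-proportional GNS, needs $\frac nd\min\{L,d\}$ nodes.
- A cache drawn independently from the best structural node score needs $\frac nd\sqrt{\min\{L,d\}}$ nodes.
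- An unrestricted cache needs $\frac nd$ nodes.

The lower bounds allow arbitrary importance weights. The last rate is attained by sampling in two rounds. On every undirected graph of minimum degree $d$, this gives relative error $\varepsilon$ in the degree-weighted mean square at every depth, with an expected $O(n\log n/(d\varepsilon^2))$ nodes. That size is optimal up to the logarithm for $d^{-1/2}\le\varepsilon\le1/8$.

## 1 Introduction

When the features of a graph do not fit on the GPU, copying them can dominate the training time. Dong, Zheng, Yang and Karypis [1] proposed GNS to reduce this cost. GNS draws a cache of $m$ nodes, by degree or by short random walks, and lets every node take its neighbors from that cache. In their two-layer analysis the cache enters through $md/n$, the number of cached neighbors of a typical node. This suggests that a cache of order $n/d$ should be enough, and they present the cache as a way to curb neighborhood explosion in multi-layer networks.

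We ask whether a cache of that size remains accurate as the depth grows. The obstacle is a bottleneck that a random walk crosses about once in $L$ steps. It can consist of only $d/L$ nodes or $d^2/L$ edges, and yet it changes the output by a constant. A cache that misses it cannot be repaired by reweighting.

Write $L_*=\min\{L,d\}$. Table 1 gives the resulting worst-case cache sizes.

**Table 1.** Expected cache size on $d$-regular graphs for nonexpansive networks. The lower bounds assume $d$ even and $\varepsilon\le1/8$. The last one also assumes $\varepsilon^2\ge1/d$.

| Cache distribution | Necessary | Sufficient |
|---|---|---|
| Equal inclusion probabilities (GNS) | $\frac{n}{8d}L_*$ | $O(\frac nd L_*\,\varepsilon^{-2}\log n)$ |
| Structural scores, no positive correlation | $\frac{n}{4d}\sqrt{L_*}$ | $O(\frac nd\sqrt{L_*}\,\varepsilon^{-2}\log n)$ |
| Unrestricted | $\frac{n}{4d}\varepsilon^{-2}$ | $O(\frac nd\,\varepsilon^{-2}\log n)$ |

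For $L\ge d$ and fixed accuracy, the three sizes are $n$, $n/\sqrt d$ and $n/d$, up to the logarithm. Our contributions are as follows.

1. We prove that the degree-proportional cache of GNS must grow linearly with the depth, until it holds a constant fraction of the graph.
2. We prove that better node scores reduce this growth to a square root and no further.
3. We give a two-round cache whose distribution and size do not depend on the depth. The guarantee covers nonlinear networks of any width and needs no expansion assumption.

## 2 Background

### 2.1 Existing Sampling Methods and Guarantees

**Node-wise and layer-wise sampling.** GraphSage [2] samples neighbors recursively. FastGCN [3], LADIES [4] and LABOR [5] share samples within a layer and control the variance of a single aggregation. GraphSAINT [6] uses one subgraph for all layers. We borrow the self-normalized importance weights of [4, 5]. The quantity $a_v$ below is, up to the fan-out, the inclusion probability of the basic LABOR sampler on a full batch.

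**Error bounds for deep networks.** Levie [7] bounds the effect of node sampling through a Lipschitz constant of the whole network in the cut distance. For coarsening, Joly and Keriven [8] obtain a sum of errors over the layers, under a hypothesis that they verify only for linear activations. Krishnagopal [9] propagates the error of edge sparsification layer by layer. We know of no earlier matching bounds on cache size as a function of depth.

**Sparsification.** Our scores adapt the effective-resistance sampling of Spielman and Srivastava [10] to sums of semidefinite forms, as in [11], with the ridge regularization of [12]. Chen, Khanna and Li [13] show that uniform vertex sampling preserves expanders of large minimum degree. Li and Schild [14] reduce the number of vertices of general graphs by contracting edges, which a cache cannot do. Sampling one side of a matrix and then rescoring the other is the order used in CUR decompositions [15]. The decay of Dirichlet energy that we use is familiar from work on over-smoothing [16].

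### 2.2 Networks and Cache Schemes

Let $G=(V,E)$ be undirected and unweighted, with $n\ge2$ nodes and minimum degree at least $d\ge1$. Self-loops are allowed. Let $N(v)$ be the neighborhood of $v$, and let $d_v=|N(v)|$. For a vector-valued function $f$ on $V$, put
$$Pf(v)=\frac1{d_v}\sum_{u\in N(v)}f(u),\qquad \|f\|^2=\sum_vd_v|f(v)|^2 .$$
A network of depth $L$ maps features $h_0$ to $h_L$ by
$$h_{\ell+1}(v)=g_\ell\big(h_\ell(v),Ph_\ell(v)\big),\qquad 0\le\ell<L. \tag{1}$$

**Assumption 1 (nonexpansive layers).** For each $\ell$ there is $\theta_\ell\in[0,1]$ such that, for all arguments,
$$|g_\ell(a,b)-g_\ell(a',b')|^2\le(1-\theta_\ell)|a-a'|^2+\theta_\ell|b-b'|^2 .$$

This holds for GraphSage layers $\mathrm{ReLU}(W_1a+W_2b+\beta)$ with $\|W_1\|+\|W_2\|\le1$. It also covers the symmetrically normalized, bias-free ReLU GCN with weight matrices of norm at most 1. For that model, divide the state of $v$ by $\sqrt{d_v}$; our norm then becomes the Frobenius norm.

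**Cache schemes.** A scheme draws a random set $C\subseteq V$, and possibly further random bits, without seeing the features or the layers. A node $u$ is *visible* from $v$ if $u=v$, or if some path from $v$ to $u$ has all its nodes except $v$ in $C$. The output $\hat h(v)$ may be any function of $G$, the layers, the random choices and the features visible from $v$.

The *size* of the scheme is $m=\mathbb E|C|$. The scheme is *$\varepsilon$-accurate at depth $L$* if
$$\mathbb E\|\hat h-h_L\|^2\le\varepsilon^2\|h_0\|^2$$
for all features and all depth-$L$ networks satisfying Assumption 1. We consider two restricted classes.

- A scheme is **uniform** if $\Pr[v\in C]$ is the same for all $v$. Any correlations are allowed.
- A scheme is **score-based** if $\Pr[v\in C]$ is invariant under the automorphisms of $G$, and $\Pr[u,v\in C]\le\Pr[u\in C]\Pr[v\in C]$ for all $u\ne v$.

The second class includes independent sampling by degree, PageRank, leverage or any other score determined by the graph structure.

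On a regular graph the degree-proportional cache of GNS is uniform. So is its random-walk cache when every node is a training node. GNS also fetches uncached neighbors when a node has too few cached ones. Our model counts every node that relays a message as cached, so it describes GNS when these extra fetches do not occur.

## 3 Two-Round Cache Sampling

### 3.1 Overview

We keep two caches, and each aggregates from the other. The first is drawn by a score that detects bottleneck nodes. The second is drawn by the same score, recomputed after the first round. If the first round picks one end of an important edge, the other end acquires a large score. The edge then survives without two independent lucky draws.

### 3.2 Sample Cache

Let $H$ be a bipartite graph with sides $X,Y$, edge weights $w$, and positive weighted degrees $d_z$. Define $Pf(z)=d_z^{-1}\sum_{z'}w_{zz'}f(z')$, and define $\|\cdot\|$ as before. Then $P$ is a self-adjoint contraction. Put $\Delta=I-P^2$ and, for $\eta\ge0$,
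$$\mathcal E_z(f)=\sum_{z'}w_{zz'}|f(z')-Pf(z)|^2,\qquad \mathcal E=\sum_z\mathcal E_z,\qquad \mathcal E^\eta(f)=\mathcal E(f)+\eta\|f\|^2 .$$
For an ordered pair of adjacent nodes, let $R(u,v)$ be the least constant such that
$$|P\varphi(u)-P^2\varphi(v)|^2\le R(u,v)\,\mathcal E^\eta(\varphi)\quad\text{for all }\varphi .$$
The *score* of $v$ is $a_v+b_v$, where
$$a_v=\max_u\frac{w_{uv}}{d_u},\qquad b_v=\sum_uw_{uv}R(u,v).$$

A **round** on side $X$ takes numbers $\tau_u>0$ and a parameter $k$. It keeps each $u\in X$ independently with probability $p_u=\min\{1,k\tau_u\}$. It sets $s_u=1/p_u$ if $u$ is kept and $s_u=0$ otherwise. The result is the graph $H'$ with weights $s_uw_{uv}$ on the kept nodes and all of $Y$. Primes denote quantities of $H'$.

The round *succeeds* if, for all $v\in Y$ and all $\varphi$ supported on $Y$,
$$\tfrac12d_v\le d'_v\le2d_v,\qquad \sum_{u\in X}s_u\mathcal E_u(\varphi)+\eta\|\varphi\|^2\ge\tfrac12\mathcal E^\eta(\varphi). \tag{2}$$
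Both the scores and condition (2) can be computed by eigendecomposition, without the features.

**Algorithm 1** (with $\eta=0$).

1. Let $H$ be the bipartite double cover of $G$. Its sides $X,Y$ are copies of $V$, and $w_{uv}=1$ when $u$ and $v$ are adjacent in $G$.
2. Run a round on $X$ with the scores of $H$. This gives a set $C_1$, weights $s_u$ and a graph $H'$.
3. Run a round on $Y$ in $H'$ with the scores of $H'$. This gives a set $C_2$ and weights $t_v$.
4. Cache $C=C_1\cup C_2$.

### 3.3 Aggregate Neighbors with the Cache

Each $u\in C_1$ keeps a state $y_\ell(u)$. Each $v$ that is in $C_2$ or is a target keeps a state $\hat h_\ell(v)$. All states start from the features and follow
$$y_{\ell+1}(u)=g_\ell\Big(y_\ell(u),\frac{\sum_{v\in N(u)}t_v\hat h_\ell(v)}{\sum_{v\in N(u)}t_v}\Big),\qquad
\hat h_{\ell+1}(v)=g_\ell\Big(\hat h_\ell(v),\frac{\sum_{u\in N(v)}s_uy_\ell(u)}{\sum_{u\in N(v)}s_u}\Big). \tag{3}$$
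The output is $\hat h=\hat h_L$. Only the features of cached nodes and targets are read. If a round fails, the scheme stops and outputs the value of the network on zero features.

### 3.4 Theoretical Analysis

**Theorem 1 (lower bounds).** Let $d$ be even, $L\ge1$ and $\varepsilon\le1/8$. For each statement below there is a $d$-regular graph on at most $4d$ nodes such that the statement holds on every disjoint union of copies of it. Here $m$ is the size of a scheme that is $\varepsilon$-accurate at depth $L$.

1. If the scheme is uniform, then $m\ge nL_*/(8d)$.
2. If the scheme is score-based, then $m\ge n\sqrt{L_*}/(4d)$.
3. If $\varepsilon^2\ge1/d$, then every scheme has $m\ge n/(4d\varepsilon^2)$.

For the upper bounds, define
$$\Lambda(G)=\sum_v\max_{u\in N(v)}\frac1{d_u}\le\frac nd .$$

**Theorem 2 (depth-free cache).** There is an absolute constant $K$ with the following property. For every $G$ as in Section 2.2 and every $\varepsilon\in(0,1)$, Algorithm 1 with $k=K\varepsilon^{-2}\ln n$ is $\varepsilon$-accurate at every depth. Its size is at most $4k\Lambda(G)$.

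**Theorem 3 (restricted caches).** With the same $k$, for every such $G$ and every $L$, there are schemes that are $\varepsilon$-accurate at depth $L$ and are

1. uniform, of size at most $2k\frac ndL_*$;
2. score-based, of size at most $128k\frac nd\sqrt{L_*}$.

Both use the forward pass (3) and include nodes independently.

Theorem 1 is proved in Section 4. Theorems 2 and 3 are proved in Appendix A.

### 3.5 Summary and Discussion

Parts 1 and 2 of Theorem 1 show that a depth-free cache needs two ingredients. It needs unequal probabilities to find bottleneck nodes. If those probabilities respect the symmetries of the graph, it also needs positive correlation to retain bottleneck edges. The invariance condition excludes hard-wiring one particular edge, which is technically a product distribution.

Theorem 2 also controls the training objective. Suppose the objective is a degree-weighted average of 1-Lipschitz losses. By Cauchy–Schwarz, its expected sampled value is within $\varepsilon\|h_0\|/(\sum_vd_v)^{1/2}$ of the true value, for every parameter setting that satisfies Assumption 1. A minimizer of the expected sampled objective over such settings is therefore within twice this amount of optimal.

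The bounds count nodes rather than edges, and they concern the forward pass. Like edge sparsification, Theorem 2 guarantees a saving only when the degrees are large compared with $\varepsilon^{-2}\log n$, or more generally when $k\Lambda(G)\ll n$. The second-round scores must be recomputed at each cache refresh.

## 4 Hard Instances

This section proves Theorem 1. All three parts use scalar features and $g_\ell(a,b)=b$, so that $h_L=P^Lh_0$. On a regular graph, accuracy means that the mean squared error over the nodes is at most $\varepsilon^2$ times the mean square of $h_0$. Put $\rho=m/n$.

**A common step.** Suppose each component contains disjoint sets $A$ and $B$. Let $f$ be $1$ on $A$, $-1$ on $B$ and $0$ elsewhere. Suppose that $Pf=\lambda f$ with $0\le\lambda\le1-1/L_*$, so that $\lambda^L\le1/e$. For independent uniform signs $\sigma_A,\sigma_B$, take
$$h_0=\frac{\sigma_A+\sigma_B}2+\frac{\sigma_A-\sigma_B}2f .$$
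Then $|h_0|\le1$, and for $v\in A$,
$$h_L(v)=\frac{1+\lambda^L}2\sigma_A+\frac{1-\lambda^L}2\sigma_B .$$
If only nodes of $A$ are visible from $v$, the output does not depend on $\sigma_B$. Its mean squared error is then at least $(1-1/e)^2/4>0.099$. The same holds with $A$ and $B$ exchanged. In either case we call $v$ *cut off*.

**Part 1: a bottleneck of few nodes.** Let $q=\lceil d/L_*\rceil$, so that $q\le d$ and $q\le2d/L_*$. Let $A$ and $B$ have $d$ nodes each, and put a $(d-q)$-regular graph on each. Such a graph exists because $d$ is even. Split $A$ into halves $A_1,A_2$ and $B$ into halves $B_1,B_2$. For $i=1,2$, add $q$ gateway nodes, each joined to all of $A_i\cup B_i$.

This graph is $d$-regular, and $Pf=(1-q/d)f$. If no gateway of a component is cached, then all nodes of its $A\cup B$ are cut off. These are at least half of its nodes.

For a uniform scheme with $\rho\le L_*/(8d)$, a given component has a cached gateway with probability at most $2q\rho\le1/2$. The mean squared error is then at least $0.099/4>1/64$, so the scheme is not $\varepsilon$-accurate.

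**Part 2: a bottleneck of few edges.** Let $q=\lceil d/(2L_*)\rceil$, so that $q\le d/2$ and $q\le d/L_*$. Let $A$ and $B$ be copies of $\mathbb Z_d$ carrying the same $(d-q)$-regular circulant graph. Join $i\in A$ to $j\in B$ when $i+j\in\{1,\dots,q\}$ modulo $d$.

This graph is $d$-regular, and $Pf=(1-2q/d)f$. Shifting $A$ by $1$ and $B$ by $-1$ is an automorphism, and so is exchanging the two copies. Every disjoint union of copies is therefore vertex-transitive, and a score-based scheme has $\Pr[v\in C]=\rho$ for all $v$.

A node $v$ is cut off unless one of the $dq$ cross edges of its component has both ends cached, or one of its own $q$ cross neighbors is cached. For $\rho\le\sqrt{L_*}/(4d)$, this has probability at most
$$dq\rho^2+q\rho\le\tfrac1{16}+\tfrac14 .$$
The mean squared error is then at least $0.099\cdot\frac{11}{16}>1/64$.

**Part 3: sampling noise.** Use the complete bipartite graph $K_{d,d}$. Then $h_L(v)$ is the mean of $h_0$ over one side $S(v)$ of the component of $v$, and each side equals $S(v)$ for exactly $d$ nodes $v$.

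For $u$ in a side $S$, take $h_0(u)=\mu_S+\xi_u$, where all these variables are independent standard Gaussians. The expected mean square of $h_0$ is 2. Given $j$ of the features on $S$, the conditional variance of their mean over all of $S$ is
$$\frac{(d-j)^2}{d^2(j+1)}+\frac{d-j}{d^2}\ge\frac1{j+1}-\frac1d .$$
Node $v$ sees at most $|C\cap S(v)|+1$ features of $S(v)$. Averaged over $v$ and $C$, this number is $d\rho+1$. Jensen's inequality gives
$$2\varepsilon^2\ge\frac1{d\rho+2}-\frac1d .$$
Since $1/d\le\varepsilon^2\le1/64$, we get $d\rho\ge1/(3\varepsilon^2)-2\ge1/(4\varepsilon^2)$. ∎

## 5 Conclusions

For nonexpansive networks at fixed accuracy, the worst-case cache on regular graphs grows linearly with depth under the degree-proportional distribution of GNS. It grows as the square root of the depth under the best node scores. Both growth laws last until the depth reaches the degree. Two rounds of sampling remove the dependence on depth and come within a logarithmic factor of the best possible size. It remains open whether that logarithm is needed, and what the exact dependence on $\varepsilon$ is for the two restricted classes.

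## A Proof of Theorems 2 and 3

We may assume that $g_\ell(0,0)=0$. To see this, let $o_0=0$ and $o_{\ell+1}=g_\ell(o_\ell,o_\ell)$. Every aggregation is an average, so subtracting $o_\ell$ from all states at layer $\ell$ gives an equivalent network with this property. The output after a failure is now 0.

On any weighted bipartite graph, expanding the squares gives
$$\mathcal E_z(f)=\frac1{2d_z}\sum_{z',z''}w_{zz'}w_{zz''}|f(z')-f(z'')|^2=\min_c\sum_{z'}w_{zz'}|f(z')-c|^2\le a_z\|f\|^2, \tag{4}$$
$$\mathcal E(f)=\|f\|^2-\|Pf\|^2=\langle f,\Delta f\rangle,\qquad \mathcal E(f)-\mathcal E(Pf)=\|\Delta f\|^2 . \tag{5}$$
The forms $\mathcal E$ and $\|\cdot\|^2$ split into the contributions of the restrictions of $f$ to the two sides. Quadratic inequalities for real functions extend to vector-valued functions by summing over coordinates.

Call numbers $\tau_z$ on one side *valid* if $\tau_z\ge a_z$ and $\mathcal E_z(f)\le\tau_z\mathcal E^\eta(f)$ for all $f$.

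**Lemma 1.** The scores $a_z+b_z$ are valid. On each side $Z$, we have $\sum_{z\in Z}b_z\le\sum_{z\in Z}a_z$.

*Proof.* By definition, $\mathcal E_z(P\varphi)\le b_z\mathcal E^\eta(\varphi)$. Write $f=\Delta f+P(Pf)$. The triangle inequality, (4), Cauchy–Schwarz and (5) give
$$\mathcal E_z(f)\le\Big(\sqrt{a_z}\,\|\Delta f\|+\sqrt{b_z\mathcal E^\eta(Pf)}\Big)^2\le(a_z+b_z)\big(\|\Delta f\|^2+\mathcal E^\eta(Pf)\big)\le(a_z+b_z)\mathcal E^\eta(f).$$

Let $\varphi_i$ be an orthonormal eigenbasis of $P^2$ on $Z$, with eigenvalues $\lambda_i\in[0,1]$. Then $\mathcal E(P\varphi_i)=\lambda_i(1-\lambda_i)$. In particular, eigenfunctions with $\lambda_i=1$ satisfy $P\varphi_i(u)=P^2\varphi_i(v)$ on every edge. For $v\in Z$ it follows that
$$R(u,v)=\sum_{i:\lambda_i<1}\frac{|P\varphi_i(u)-P^2\varphi_i(v)|^2}{1-\lambda_i+\eta}.$$
Therefore
$$\sum_{v\in Z}b_v=\sum_{i:\lambda_i<1}\frac{\lambda_i(1-\lambda_i)}{1-\lambda_i+\eta}\le\sum_i\lambda_i=\sum_{v\in Z}\sum_u\frac{w_{uv}^2}{d_ud_v}\le\sum_{v\in Z}a_v .\qquad∎$$

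**Lemma 2.** Run (1) on a weighted bipartite graph on which every positive eigenvalue of $\Delta$ is at least $\gamma>0$. Put $S=\sum_\ell\theta_\ell\|\Delta h_\ell\|$. Then $\|h_\ell\|\le\|h_0\|$ for all $\ell$, and
$$\sum_\ell\theta_\ell\mathcal E(h_\ell)\le\|h_0\|^2,\qquad S^2\le\big(8+4\ln(1+\min\{L,1/\gamma\})\big)\|h_0\|^2 .$$

*Proof.* Write $E_\ell=\mathcal E(h_\ell)$. Assumption 1, the first expression in (4), and (5) give
$$\|h_{\ell+1}\|^2\le\|h_\ell\|^2-\theta_\ell E_\ell,\qquad E_{\ell+1}\le E_\ell-\theta_\ell\|\Delta h_\ell\|^2 .$$
The first inequality proves the first two claims.

Let $T_\ell=\theta_0+\dots+\theta_\ell$. Summing the second inequality and exchanging the order of summation gives
$$\sum_\ell\theta_\ell(1+T_\ell)\|\Delta h_\ell\|^2\le E_0+\sum_i\theta_iE_i\le2\|h_0\|^2. \tag{6}$$
Let $j$ be the first index with $T_j>1/\gamma$, or $j=L$ if there is none. We have
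$$\sum_{\ell<j}\frac{\theta_\ell}{1+T_\ell}\le\ln(1+\min\{L,1/\gamma\}).$$
By Cauchy–Schwarz and (6), the terms of $S$ with $\ell<j$ sum to at most $\sqrt{2\ln(1+\min\{L,1/\gamma\})}\,\|h_0\|$.

Suppose $j<L$. Since $E_\ell$ is nonincreasing, $E_j\le\|h_0\|^2/T_j\le\gamma\|h_0\|^2$. We also have $\|\Delta h_\ell\|^2\ge\gamma E_\ell$. So, whenever $E_\ell>0$,
$$\theta_\ell\|\Delta h_\ell\|\le\frac{E_\ell-E_{\ell+1}}{\sqrt{\gamma E_\ell}}\le\frac{2(\sqrt{E_\ell}-\sqrt{E_{\ell+1}})}{\sqrt\gamma}.$$
Terms with $E_\ell=0$ vanish. The terms with $\ell\ge j$ thus sum to at most $2\|h_0\|$. ∎

**Lemma 3 (one round).** Let $0\le\eta\le1/L$ and $|Y|\le n$. Run a round on $X$ with valid numbers $\tau_u$. It fails with probability at most $3ne^{-k/8}$.

Let $h_\ell$ and $h'_\ell$ be the states of (1) on $H$ and $H'$, started from the same features. Put $M=\max_{\ell\le L}\|h'_\ell-h_\ell\|'$ on success, and $M=0$ on failure. With $S$ as in Lemma 2 for $H$,
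$$\mathbb EM^2\le\frac{36\|h_0\|^2+16S^2}k .$$

The proof is in Appendix B.

### Accuracy of two rounds

Start from the double cover $H$, and suppose that either $\eta=0$, or $\eta=1/L$ and $L<d$. Suppose the numbers in the first round are valid. Suppose those in the second round are valid for $H'$, except on an event of probability at most $ne^{-k}$ determined by the first round. The scheme treats that event as a failure too. We show that (3) is $\varepsilon$-accurate.

*Bounding $S$.* We claim that $S^2=O(\log n)\|h_0\|^2$ on $H$, and likewise on $H'$ after a successful first round. If $L<d\le n$, this is immediate from Lemma 2. So assume $\eta=0$.

Let $f$ be a real eigenfunction of $\Delta$ on one side of $H$, with a positive eigenvalue, scaled so that $\max|f|=1$. It has weighted mean zero on that side of each component. Hence a path of fewer than $2n$ edges joins a node with $|f|=1$ to a node where $f$ has the opposite sign. Extend $f$ to the other side by $Pf$. The sum of squared differences across edges is $\mathcal E(f)$, so $\mathcal E(f)\ge1/(2n)$. Since $\|f\|^2\le n^2$, we may take $\gamma=1/(2n^3)$ on $H$.

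On $Y$, condition (2) gives $\mathcal E'\ge\mathcal E/2$ and $\|\cdot\|'^2\le2\|\cdot\|^2$. The forms $\mathcal E'=\sum_us_u\mathcal E_u$ and $\mathcal E$ have the same null space there. By Courant–Fischer, the positive eigenvalues of $\Delta'$ on $Y$ are at least $1/(8n^3)$. The same bound holds on the other side, because $P'^2$ has the same nonzero eigenvalues on both sides. This proves the claim.

*Combining the rounds.* Let $M_1$ and $M_2$ be the quantities of Lemma 3 for the two rounds, with $M_2=0$ after any failure. The states on $H$ are two copies of the states on $G$. The squared norm of the initial features is $2\|h_0\|_G^2$ on $H$, and it has the same expectation on $H'$. Applying Lemma 3 twice, the second time conditionally on the first round, gives
$$\mathbb E(M_1^2+M_2^2)=O\Big(\frac{\log n}k\Big)\|h_0\|_G^2 .$$

Suppose nothing fails. The states on the twice-sampled graph are $y_\ell$ on $C_1$ and $\hat h_\ell$ on $C_2$. The second round reduces each degree on $C_1$ by a factor of at most 2. With subscripts denoting restriction to a side, this gives $\|y_\ell-h'_\ell\|'^2_X\le2M_2^2$.

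Now consider (3) for all $v\in Y$. Assumption 1 and the contractivity of $P'$ give
$$\|\hat h_{\ell+1}-h'_{\ell+1}\|'^2_Y\le(1-\theta_\ell)\|\hat h_\ell-h'_\ell\|'^2_Y+\theta_\ell\|y_\ell-h'_\ell\|'^2_X .$$
By induction the left side is at most $2M_2^2$. Since $d_v\le2d'_v$ on $Y$, we obtain
$$\|\hat h_L-h_L\|_G^2\le4(2M_2^2+M_1^2).$$

A failure has probability at most $7ne^{-k/8}$, and its squared error is $\|h_L\|_G^2\le\|h_0\|_G^2$. Altogether,
$$\mathbb E\|\hat h-h_L\|_G^2\le\Big(O\Big(\frac{\log n}k\Big)+7ne^{-k/8}\Big)\|h_0\|_G^2\le\varepsilon^2\|h_0\|_G^2$$
for $k=K\varepsilon^{-2}\ln n$ with $K$ a sufficiently large constant. It remains to choose valid numbers and bound their sums.

### Proof of Theorem 2

The scores in both rounds are valid by Lemma 1. On either side of $H$, we have $\sum_za_z=\Lambda(G)$. For $v\in Y$, the first-round weights cancel:
$$a'_v=\max_{u\in C_1\cap N(v)}\frac{s_u}{s_ud_u}\le a_v. \tag{7}$$
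By Lemma 1, the scores in each round sum to at most $2\Lambda(G)$. The size is therefore at most $4k\Lambda(G)$. ∎

### Proof of Theorem 3

In both parts the two rounds use probabilities fixed in advance, and both are always drawn. Nodes are therefore included in $C$ independently.

*Part 1.* If $L\ge d$, cache every node. Otherwise take $\eta=1/L$ and $\tau_z=L/d$ in both rounds. These numbers are valid, because (4) and (7) give $\mathcal E_z(f)\le\|f\|^2/d\le(L/d)\mathcal E^\eta(f)$ in the graph being sampled. The size is at most $2knL/d$.

*Part 2.* Take $\eta=1/L$ if $L<d$, and $\eta=0$ otherwise. By the symmetry of the double cover, $a$, $b$ and $R$ can be regarded as functions on $G$. Put
$$\kappa_v=\max_{u\in N(v)}\max\{R(u,v),R(v,u)\},\qquad \tau_v=16\big(a_v+b_v+\sqrt{\kappa_v}\big),$$
and use $\tau$ in both rounds. It is invariant under automorphisms, so the scheme is score-based.

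*Size.* Lemma 1 gives $\sum_v\kappa_v\le2\sum_vb_v\le2n/d$. Hence $\sum_v\sqrt{\kappa_v}\le n\sqrt{2/d}$. Next, $|P\varphi(u)|\le\|\varphi\|/d$ for every $u$, and $P^2\varphi(v)$ is an average of such values. So if $L<d$, then $R\le4L/d^2$. In both cases,
$$\sum_v\sqrt{\kappa_v}\le2\frac nd\sqrt{L_*}.$$
The size is at most $2k\sum_v\tau_v\le128k\frac nd\sqrt{L_*}$.

*Validity.* The first round is covered by Lemma 1. Suppose it succeeds. Let $f$ be a function on $H'$, and let $\varphi$ be the restriction of $P'f$ to $Y$. On $C_1$ we have $f=\Delta'f+P\varphi$. For $v\in Y$, put
$$Z_v=\sum_{u\in N(v)}s_uR(u,v).$$
Use (4) with the constant $c=P^2\varphi(v)$, together with (5) and (7). This gives
$$\mathcal E'_v(f)\le2a_v\|\Delta'f\|'^2+2\sum_{u\in N(v)}s_u|P\varphi(u)-P^2\varphi(v)|^2\le2a_v\mathcal E'(f)+2Z_v\mathcal E^\eta(\varphi).$$
By (2),
$$\mathcal E^\eta(\varphi)\le2\mathcal E'(\varphi)+2\eta\|\varphi\|^2\le4\big(\mathcal E'(f)+\eta\|f\|'^2\big).$$
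Thus $2a_v+8Z_v$ is valid for $H'$. Consequently $\tau$ is valid whenever $Z_v\le2b_v+\sqrt{\kappa_v}$ for all $v$.

If $\kappa_v=0$, then $Z_v=0$. Otherwise put $\mu=\sqrt{\kappa_v}/k$. The variable $Z_v$ has mean $b_v$, and each of its nonconstant summands is at most
$$\frac{R(u,v)}{k\sqrt{\kappa_u}}\le\frac{\sqrt{R(u,v)}}k\le\mu .$$
Since $e^z\le1+2z$ on $[0,1]$, we get $\mathbb Ee^{Z_v/\mu}\le e^{2b_v/\mu}$. Markov's inequality gives $\Pr[Z_v>2b_v+\sqrt{\kappa_v}]\le e^{-k}$. A union bound over $v$ completes the proof. ∎

## B Proof of Lemma 3

**Probability of success.** We use the following consequence of the matrix Chernoff bound [17, Theorem 1.1]. Suppose independent positive semidefinite $r\times r$ matrices have norm at most $1/k$, and their expectations sum to $I$. Then their sum has an eigenvalue below $1/2$ with probability at most $re^{-k/8}$. It has an eigenvalue above 2 with probability at most $re^{-k/3}$. Deterministic summands of any norm are allowed, since they can be cut into small pieces.

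If $p_u<1$, validity gives $s_uw_{uv}/d_v\le1/k$ and $s_u\mathcal E_u\le\mathcal E^\eta/k$. Apply the bound with $r=1$ to each ratio $d'_v/d_v$. Apply it also to $\sum_us_u\mathcal E_u+\eta\|\cdot\|^2$, on real functions on $Y$ modulo the null space of $\mathcal E^\eta$, with $\mathcal E^\eta$ as the inner product. The total failure probability is at most $3ne^{-k/8}$.

**The residual of one layer.** Fix $\ell$ and write $h=h_\ell$. This function does not depend on the sample. On success, let $r=P'h-Ph$ on $H'$. It vanishes on the kept nodes of $X$, and for $v\in Y$,
$$d'_vr(v)=\sum_{u\in X}(s_u-1)w_{uv}\big(h(u)-Ph(v)\big).$$
Substitute $h(u)-Ph(v)=\Delta h(u)-\big(Ph(v)-P^2h(u)\big)$. For any $\varphi$ supported on $Y$, we get
$$\langle\varphi,r\rangle'=\sum_{v\in Y}\Big\langle\varphi(v),\sum_u(s_u-1)w_{uv}\Delta h(u)\Big\rangle-\sum_u(s_u-1)\mathcal E_u(\varphi,Ph), \tag{8}$$
where $\mathcal E_u(\cdot,\cdot)$ is the bilinear form of $\mathcal E_u$.

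Define the following three quantities, whether or not the round succeeds:
$$\alpha_\ell=\sup_{\mathcal E^\eta(\varphi)\le1}\Big|\sum_u(s_u-1)\mathcal E_u(\varphi,Ph)\Big|,$$
$$\beta_\ell^2=\sum_{v\in Y}\frac1{d_v}\Big|\sum_u(s_u-1)w_{uv}\Delta h(u)\Big|^2,\qquad
\zeta_\ell^2=\sum_{v\in Y}\frac1{d_v}\Big|\sum_u(s_u-1)w_{uv}\big(h(u)-Ph(v)\big)\Big|^2 .$$
Each of $\alpha_\ell,\beta_\ell,\zeta_\ell$ is a Euclidean norm of a sum of independent centered vectors, so its second moment is the sum of their second moments.

We have $\operatorname{Var}s_u\le1/(k\tau_u)$ and $w_{uv}/d_v\le\tau_u$. By Cauchy–Schwarz and validity, the functional $\mathcal E_u(\cdot,Ph)$ has squared dual norm at most $\tau_u\mathcal E_u(Ph)$ with respect to $\mathcal E^\eta$. Using $\mathcal E(Ph)\le\mathcal E(h)$, we obtain
$$\mathbb E\alpha_\ell^2\le\frac{\mathcal E(h_\ell)}k,\qquad \mathbb E\zeta_\ell^2\le\frac{\mathcal E(h_\ell)}k,\qquad \mathbb E\beta_\ell^2\le\frac{\|\Delta h_\ell\|^2}k. \tag{9}$$

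**Accumulation over layers.** Assume success, and put $e_\ell=h'_\ell-h_\ell$ on $H'$. Let $\varphi$ be the restriction of $P'e_\ell$ to $Y$. Assumption 1 and (5) give
$$\|e_{\ell+1}\|'^2\le(1-\theta_\ell)\|e_\ell\|'^2+\theta_\ell\|P'e_\ell+r\|'^2=\|e_\ell\|'^2+\theta_\ell\big(-\mathcal E'(e_\ell)+2\langle\varphi,r\rangle'+\|r\|'^2\big).$$
Condition (2), the contractivity of $P'$ and the inequality $\mathcal E'(\varphi)\le\mathcal E'(e_\ell)$ give
$$\|r\|'^2\le2\zeta_\ell^2,\qquad \|\varphi\|^2\le2M^2,\qquad \mathcal E^\eta(\varphi)\le2\mathcal E'(e_\ell)+4\eta M^2 .$$
By (8),
$$2\langle\varphi,r\rangle'\le2\alpha_\ell\sqrt{\mathcal E^\eta(\varphi)}+2\beta_\ell\|\varphi\|\le\tfrac18\mathcal E'(e_\ell)+\tfrac14\eta M^2+16\alpha_\ell^2+2\sqrt2\,M\beta_\ell .$$
The first term on the right is absorbed by $-\mathcal E'(e_\ell)$. This cancellation is what prevents the error from growing with the depth.

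Put $B=\sum_\ell\theta_\ell\beta_\ell$. Sum over the layers, using $e_0=0$ and $\eta\sum_\ell\theta_\ell\le1$. This gives
$$M^2\le\tfrac14M^2+\sum_\ell\theta_\ell(16\alpha_\ell^2+2\zeta_\ell^2)+2\sqrt2\,MB .$$
Since $2\sqrt2\,MB\le M^2/4+8B^2$, it follows that
$$M^2\le\sum_\ell\theta_\ell(32\alpha_\ell^2+4\zeta_\ell^2)+16B^2 .$$
This also holds on failure, where $M=0$. By (9) and Lemma 2, the sum on the right has expectation at most $36\|h_0\|^2/k$. By (9) and Minkowski's inequality, $\mathbb EB^2\le S^2/k$. ∎
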